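# Establishing the near-oracle rate of the three-way PPML post-lasso by elementary means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breinlich, Corradi, Rocha, Ruta, Santos Silva, and Zylkin (2026) select trade agreement provisions with a plug-in lasso in a Poisson gravity model with three sets of fixed effects. Their main theorem is that incidental parameter bias does not slow the near-oracle convergence of the post-lasso estimates. This paper gives a short, self-contained proof of that rate. The setting is a dense panel with a fixed number of periods, independent clusters of bounded size, bounded regressors, means bounded above and away from zero, and bounded fourth moments. Standard conditions are placed on sparsity, eigenvalues, score variances, and penalty weights. The proof never calculates the bias. Instead, it bounds the whole effect of the fixed effects on the score with one convexity argument. The assumptions are my own formalization, because the appendix containing the original statement was not available to me.

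KEY WORDS: Gravity Model, Incidental Parameters, Lasso, Poisson Pseudo-Maximum Likelihood.

JEL CLASSIFICATION: C13, C23, C55, F14.

## 1 Introduction

Gravity equations are the main tool for measuring the effects of trade policy, and they are usually estimated by Poisson pseudo-maximum likelihood (PPML) with exporter-time, importer-time, and pair fixed effects. As data on trade agreements have become more detailed, the number of candidate policy variables has grown into the hundreds. Breinlich, Corradi, Rocha, Ruta, Santos Silva, and Zylkin (2026) respond by selecting variables with a plug-in lasso and then re-estimating the selected model without a penalty. Their Theorem 1 says that this post-lasso estimator keeps the usual near-oracle rate. With $n$ observations and $p$ regressors, of which $s$ matter, that rate is $\sqrt{s^2\log(p\vee n)/n}$ in the $L_1$ norm.

The difficulty lies in the fixed effects. With $N$ countries and a fixed number of periods, estimating them creates a bias of order $1/N$, which is as large as the standard error (Weidner and Zylkin, 2021). The plug-in penalty exceeds this order only by the square root of a logarithm. The bias therefore has to be controlled sharply, for all regressors at once, and throughout a neighborhood of the true coefficients.

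In this paper, I obtain this control from a simple observation. The nonlinear part of the Poisson score is a weighted sum of terms $e^u-1-u$, and the same terms make up the curvature of the objective function. Since the estimated fixed effects minimize the objective, they cannot make these terms large. The score is then linear up to an error that is small relative to the penalty, and the rest is a short deterministic argument. There is no bias expansion, no approximation to the inverse Hessian of the fixed effects, no proof that they are uniformly consistent, and no moderate deviation theorem. Nor is any existing result on the lasso or on PPML invoked.

One qualification is needed at the outset. The version of Breinlich et al. (2026) available to me describes the theorem in its Section 3.3 and footnote 12, but omits Appendix C, where it is formally stated and proved. I prove the conclusion described there, with no loss in the rate, under assumptions modeled on the two papers on which it builds. I cannot certify that the assumptions of Appendix C imply mine, or compare the two proofs line by line. My claim to simplicity rests on dispensing with the machinery of those two papers.

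The argument is related to two literatures. The first concerns incidental parameters. Weidner and Zylkin (2021) concentrate out the pair effects, as I do, and then apply the expansions of Fernández-Val and Weidner (2016). The weighted partialling-out of the regressors also comes from these papers. Czarnowske and Stammann (2026) develop expansions for panels in which all three dimensions grow. My Lemma 1 uses the four-country differences familiar from Charbonneau (2017) and Jochmans (2017), averaged over paths in the manner of Diaconis and Saloff-Coste (1993).

The second literature concerns variable selection. The penalty, and the linear-model version of the theorem, are due to Belloni, Chen, Chernozhukov, and Hansen (2012) and Belloni, Chernozhukov, Hansen, and Kozbur (2016). The deterministic part of my proof adapts ideas from Bickel, Ritov, and Tsybakov (2009) and Belloni and Chernozhukov (2013), together with the convexity device of van de Geer (2008). Where this literature uses the moderate deviation theory of Jing, Shao, and Wang (2003), I use an elementary inequality of Delyon (2009).

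Section 2 sets out the model and the theorem, Section 3 gives the proof, and Section 4 concludes. Appendix A proves some routine bounds. Appendix B, which the proof of the theorem does not need, shows how valid penalty weights can be estimated.

## 2 The Setting

### 2.1 The Gravity Model

Trade flows $y_{ijt}\ge0$ from exporter $i$ to importer $j$ in period $t$ satisfy

$$\mu_{ijt}:=\mathrm E\,y_{ijt}=\exp(x_{ijt}'\beta^0+\alpha^0_{it}+\gamma^0_{jt}+\eta^0_{ij}),\qquad \beta^0\in\mathbb R^p. \tag{1}$$

The regressors and fixed effects are conditioned on throughout. A sum without an index runs over all $n$ observations, and operations on arrays are entrywise. Let $\mathcal F$ be the space of arrays $f_{ijt}=\alpha_{it}+\gamma_{jt}+\eta_{ij}$. Concentrating out the fixed effects gives the PPML objective

$$Q(\beta)=\inf_{f\in\mathcal F}\frac1n\sum\left(e^{x'\beta+f}-y\,(x'\beta+f)\right),$$

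which is finite and convex.

Let $\tilde x_k$ be the residual from the $\mu$-weighted regression of the $k$th regressor on the fixed effects. Thus $x_k-\tilde x_k\in\mathcal F$, and $\sum\mu\tilde x_kf=0$ for all $f\in\mathcal F$. Pairs are grouped into clusters $g$, and I write

$$\xi_{gk}=\sum_{(i,j)\in g}\sum_t\tilde x_{ijt,k}(y_{ijt}-\mu_{ijt}),\qquad S_k=\frac1n\sum_g\xi_{gk},$$

$$\phi_k^2=\frac1n\sum_g\xi_{gk}^2,\qquad \sigma_k^2=\mathrm E\,\phi_k^2,\qquad H=\frac1n\sum\mu\,\tilde x\tilde x'.$$

### 2.2 The Plug-in Lasso

Given penalty weights $\hat\phi_k$, a lasso estimate $\hat\beta$ minimizes

$$Q(\beta)+\sum_k\lambda_k|\beta_k|,\qquad \lambda_k=\frac{\lambda\hat\phi_k}{n},\qquad \lambda=c\sqrt n\,\Phi^{-1}\!\left(1-\frac{\zeta}{2p}\right). \tag{2}$$

Here $\Phi$ is the standard normal distribution function, $c>1$ is any constant, and $\zeta\to0$, for example $\zeta=0.1/\log n$. Let $\hat J$ be the support of $\hat\beta$. A post-lasso estimate $\tilde\beta$ minimizes $Q$ over vectors supported in $\hat J$. Rates are expressed in terms of

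$$L=\log(2p/\zeta),\qquad r=\sqrt{L/n}.$$

Since $L\to\infty$, the normal quantile in (2) is asymptotic to $\sqrt{2L}$, and so $\lambda/n=(c\sqrt2+o(1))r$.

### 2.3 The Near-Oracle Property

Limits are taken as $N\to\infty$, and $p$, $s$, and $\beta^0$ may vary with $N$. The constant $K\ge2$ is fixed, and "wpa1" means with probability approaching one.

**Assumption 1 (panel).** There are at most $N$ exporters and at most $N$ importers. Each pair in the sample is observed in all $T$ periods, with $T\ge2$ fixed. For every exporter $i$ and importer $j$, there are at least $N^2/K$ choices of $(i',j')$ for which $(i,j')$, $(i',j')$, and $(i',j)$ are all in the sample.

**Assumption 2 (data).** Model (1) holds with $|x_{ijt,k}|\le K$, $1/K\le\mu_{ijt}\le K$, $\mathrm E\,y_{ijt}^4\le K$, and $\sigma_k^2\ge1/K$. Clusters are independent and contain at most $K$ pairs each.

**Assumption 3 (sparsity).** For some $s\ge1$ with $sr\to0$, there is a set $J$ with $|J|\le s$ and $\sum_{k\notin J}|\beta^0_k|\le Ksr$.

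**Assumption 4 (eigenvalues).** (a) For each $a>0$ there is a $\kappa_a>0$ such that, for large $N$, $\delta'H\delta\ge\kappa_a\|\delta\|_2^2$ whenever $\|\delta\|_1\le a\sqrt s\|\delta\|_2$. (b) For some integers $\bar s$ with $\bar s/s\to\infty$, $\delta'H\delta\le K\|\delta\|_2^2$ whenever $\delta$ has at most $\bar s$ non-zero entries.

**Assumption 5 (weights).** $\min_k\hat\phi_k/\phi_k\ge1-o_P(1)$, and $\max_k\hat\phi_k/\phi_k\le K$ wpa1.

Assumption 1 covers the complete panel, with or without domestic flows. It implies that every exporter and importer has at least $N/K$ partners and that $n$ is of order $N^2$. Assumption 2 allows zero flows, heteroskedasticity, and arbitrary dependence within clusters. Assumption 3 includes exact sparsity, and its growth condition says only that the claimed rate tends to zero.

Assumption 4 holds if the eigenvalues of all principal submatrices of $H$ of order at most $\bar s$ lie in $[1/K,K]$; see Appendix A. Assumption 5 is condition (2.5) in the arXiv version of Belloni, Chernozhukov, Hansen, and Kozbur (2016), and Appendix B constructs weights that satisfy it.

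**Theorem 1.** *Under Assumptions 1–5 there is a constant $C$ such that, wpa1, lasso and post-lasso estimates exist, and every choice of them satisfies $|\hat J|\le Cs$ and*

$$\|b-\beta^0\|_1\le Csr,\qquad \|b-\beta^0\|_2\le C\sqrt s\,r,\qquad b\in\{\hat\beta,\tilde\beta\}.$$

*In particular, if $\log(1/\zeta)=O(\log(p\vee n))$, then*

$$\|\tilde\beta-\beta^0\|_1=O_P\left(\sqrt{\frac{s^2\log(p\vee n)}{n}}\right).$$

## 3 Proving the Near-Oracle Property

I first bound linear functions of the fixed effects, then use that bound to linearize the score, and finally deduce the theorem. The letter $C$ denotes constants that do not depend on $N$ and may change from line to line.

### 3.1 Controlling the Fixed Effects

The pair effects cannot be estimated consistently, so it is convenient to measure fitted values against a benchmark that already absorbs their estimation error. Define

$$Y_{ij}=\sum_ty_{ijt},\qquad w_{ijt}=\mu_{ijt}\frac{Y_{ij}}{\sum_{t'}\mu_{ijt'}},\qquad \varepsilon=y-w.$$

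Then $\mathrm E\,w=\mu$. The arrays $\varepsilon$, $\mu\tilde x_k$, and $w\tilde x_k$ each sum to zero within every pair. In particular, $\sum\varepsilon\tilde x=nS$.

For an array $v$, let $Rv$ be the vector of its exporter-time totals $\sum_jv_{ijt}$ and importer-time totals $\sum_iv_{ijt}$. For $f\in\mathcal F$, let $\theta$ stack the $\alpha_{it}$ and $\gamma_{jt}$ in the same order. Both vectors have at most $2NT$ entries.

Finally, let $h(z)=\min(z^2,|z|)$. Both $\rho=h$ and $\rho(z)=z^2$ satisfy

$$\rho(a\pm b)\le2\rho(a)+2\rho(b). \tag{3}$$

For $h$, this follows from the quadratic case if $|a|,|b|\le1$, and from $h(a\pm b)\le2\max(|a|,|b|)$ otherwise.

**Lemma 1.** *Under Assumptions 1 and 2 there is a constant $C_1$ such that the following holds wpa1. For either choice of $\rho$, every $f\in\mathcal F$ has a representation with $\alpha_{i1}=\gamma_{j1}=0$ and*

$$N\sum_a\rho(\theta_a)\le C_1\sum\min(w,1)\,\rho(f). \tag{4}$$

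*Consequently, if $v$ sums to zero within every pair, $\tau>0$, and $\|Rv\|_\infty\le\tau N$, then*

$$\Big|\sum vf\Big|\le C_1\tau\sum w\,h(f)+\frac{\|Rv\|_2^2}{\tau N}\qquad\text{for all }f\in\mathcal F. \tag{5}$$

*Proof.* Let $z_{ij}=\min(Y_{ij},1)$ for pairs in the sample and $z_{ij}=0$ otherwise. Since $Y_{ij}\le z_{ij}(1+Y_{ij})$, the Cauchy–Schwarz inequality gives $(\mathrm EY_{ij})^2\le\mathrm Ez_{ij}\,\mathrm E(1+Y_{ij})^2$. Hence $\mathrm Ez_{ij}$ is bounded away from zero on the sample. Consider the weighted path counts

$$P_{ij}=\sum_{i',j'}z_{ij'}z_{i'j'}z_{i'j}.$$

Among the paths that lie in the sample, all but at most $3KN$ use three different clusters. Assumption 1 therefore gives $\mathrm EP_{ij}\ge2c_1N^2$ for some $c_1>0$ and all large $N$.

McDiarmid's (1989) inequality says that a function of independent blocks, which moves by at most $b_g$ when block $g$ is changed, falls $x$ or more below its mean with probability at most $\exp(-2x^2/\sum_gb_g^2)$. Here $b_g\le3KN$ for the at most $2N$ clusters involving exporter $i$ or importer $j$, and $b_g\le K$ for the others. Thus $\Pr(P_{ij}<c_1N^2)\le e^{-N/C}$, and wpa1 $P_{ij}\ge c_1N^2$ for all $i,j$.

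Now take $f\in\mathcal F$ and absorb $\alpha_{i1}$ and $\gamma_{j1}$ into $\eta_{ij}$. Fix $t\ge2$, and put $d_{ij}=\alpha_{it}+\gamma_{jt}$ for all $i,j$. Since $d_{ij}=d_{ij'}-d_{i'j'}+d_{i'j}$, (3) gives

$$\rho(d_{ij})\le4\left[\rho(d_{ij'})+\rho(d_{i'j'})+\rho(d_{i'j})\right].$$

Multiplying by $z_{ij'}z_{i'j'}z_{i'j}$ and summing over all four indices yields

$$c_1\sum_{i,j}\rho(d_{ij})\le12\sum_{i,j}z_{ij}\rho(d_{ij})\le C\sum\min(w,1)\rho(f).$$

The last step uses $d_{ij}=f_{ijt}-f_{ij1}$ on the sample, and $w\ge Y/(K^2T)$.

Choose the exporter $i_0$ with the smallest $\sum_j\rho(d_{ij})$, and shift a constant between the $\alpha_{it}$ and the $\gamma_{jt}$ so that $\alpha_{i_0t}=0$. Then $\gamma_{jt}=d_{i_0j}$ and $\alpha_{it}=d_{ij}-d_{i_0j}$. As there are at least $N/K$ exporters and importers, both $N\sum_j\rho(\gamma_{jt})$ and, by (3), $N\sum_i\rho(\alpha_{it})$ are at most $C\sum_{i,j}\rho(d_{ij})$. Summing over $t$ proves (4).

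For (5), the pair effects drop out, so $\sum vf=\theta'Rv$. If $|b|\le\tau N$, then $|ab|\le\tau Nh(a)+b^2/(\tau N)$. This is immediate for $|a|\ge1$ and follows from the arithmetic-geometric mean inequality otherwise. Apply it to each coordinate and use (4). ∎

### 3.2 Linearizing the Score

Inequality (5) will be applied to $v=\varepsilon$ and to $v=w\tilde x_k$. The next lemma, proved in Appendix A, records the sizes of the quantities involved. Apart from part (a), it concerns only sums over independent clusters. Let $\hat H=n^{-1}\sum w\tilde x\tilde x'$.

**Lemma 2.** *Under Assumptions 1–3:*

*(a) $\max|\tilde x_{ijt,k}|\le C$, and hence $\max_k\sigma_k\le C$;*

*(b) $\|R\varepsilon\|_\infty=o_P(N)$ and $\|R\varepsilon\|_2^2=O_P(N^2)$;*

*(c) $\max_k\|R(w\tilde x_k)\|_\infty=O_P(N)$ and $\max_k\|R(w\tilde x_k)\|_2^2=O_P(N^2+NL)$;*

*(d) $\max_{k,l}|\hat H_{kl}-H_{kl}|=O_P(r)$ and $\max_k|\phi_k^2-\sigma_k^2|=O_P(r)$;*

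*(e) $\max_k|S_k|/\sigma_k\le(\sqrt2+o_P(1))\,r$.*

I measure the size of an estimation error $\delta$ by

$$\Gamma(\delta)=\delta'H\delta+r\|\delta\|_1.$$

**Lemma 3.** *Under Assumptions 1–3, $Q$ is differentiable wpa1. Uniformly over $\delta$ with $\|\delta\|_1\le1$ and $\max|\tilde x_{ijt}'\delta|\le1$,*

$$\|\nabla Q(\beta^0+\delta)+S-H\delta\|_\infty\le O_P(1)\left(\Gamma(\delta)+\frac1N+r^2\right). \tag{6}$$

*Proof.* Let $\psi(z)=e^z-1-z$ and $D(u)=\sum w\psi(u)$. The ratio $\psi(z)/z^2=\int_0^1(1-a)e^{az}da$ is increasing, and it equals $1/e$ at $-1$ and $e-2$ at $1$. By convexity, $\psi(z)\ge|z|/e$ for $z\le-1$. Hence $\psi\ge h/3$ everywhere, and $\psi(z)\le z^2$ for $|z|\le1$.

A pair with $Y_{ij}=0$ contributes nothing to $Q$, as is seen by sending $\eta_{ij}$ to $-\infty$, and it has $w=\varepsilon=0$. On the other pairs, the candidate means at $\beta^0+\delta$ are exactly the arrays $we^u$ with $u=\tilde x'\delta+f$ and $f\in\mathcal F$. Therefore

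$$nQ(\beta^0+\delta)=\text{constant}-nS'\delta+\inf_{f\in\mathcal F}\Big\{D(u)-\sum\varepsilon f\Big\}. \tag{7}$$

Put $q=\sum w(\tilde x'\delta)^2=n\delta'\hat H\delta$. By (3) and $\psi\ge h/3$,

$$\sum w\,h(f)\le6D(u)+2q.$$

By Lemma 2(b), wpa1 inequality (5) applies to $v=\varepsilon$ with $\tau=1/(12C_1)$. It gives

$$\Big|\sum\varepsilon f\Big|\le\tfrac12D(u)+\tfrac16q+O_P(N),$$

where the last term depends on neither $f$ nor $\delta$.

The expression in braces in (7) is thus at least $\frac12D(u)-\frac16q-O_P(N)$. It depends on $f$ only through the pairs with positive trade and is coercive there, so the infimum is attained for every $\delta$. From now on, let $f$ be a minimizer. If $|\tilde x'\delta|\le1$, the competitor $f=0$ has value $D(\tilde x'\delta)\le q$. It follows that

$$D(u)+\sum w\,h(f)\le Cq+O_P(N). \tag{8}$$

Holding $f$ fixed in (7) gives a smooth function that lies above the convex function $nQ$ and touches it at $\beta^0+\delta$. So $Q$ is differentiable there, with $n\nabla Q=-nS+\sum w\tilde x(e^u-1)$. Substituting $e^u-1=\tilde x'\delta+f+\psi(u)$ gives the exact identity

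$$n\left(\nabla Q(\beta^0+\delta)+S-\hat H\delta\right)_k=\sum w\tilde x_k\psi(u)+\sum w\tilde x_kf. \tag{9}$$

The first sum is at most $CD(u)$ in absolute value, by Lemma 2(a). To the second, apply (5) with $\tau=1+\max_k\|R(w\tilde x_k)\|_\infty/N$. By Lemma 2(c) and (8), both sums are $O_P(1)(q+N+L)$, uniformly in $k$ and $\delta$.

It remains to divide by $n$ and replace $\hat H$ by $H$. By Lemma 2(d), both $\|(\hat H-H)\delta\|_\infty$ and $|\delta'(\hat H-H)\delta|$ are $O_P(r)\|\delta\|_1$. ∎

The term $1/N$ in (6) accounts for the incidental parameter bias. It is of order $r/\sqrt L$, and hence negligible relative to the penalty.

### 3.3 From the Lasso to the Post-Lasso

*Proof of Theorem 1.* Consider the convex set $\mathcal B=\{\delta:\Gamma(\delta)\le r\sqrt{sr}\}$. On $\mathcal B$ we have $\|\delta\|_1\le\sqrt{sr}\to0$, so Lemma 3 applies and the right side of (6) is $o_P(r)$. Assumption 5 and Lemma 2(d,e) give

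$$\lambda_k-|S_k|\ge\left((c-1)\sqrt2-o_P(1)\right)r\sigma_k$$

uniformly in $k$. Hence there is a constant $c_0\in(0,\frac12]$ such that, wpa1, for all $k$ and all $\delta\in\mathcal B$,

$$\left|\nabla_kQ(\beta^0+\delta)-(H\delta)_k\right|\le\lambda_k-c_0r,\qquad \lambda_k\le Cr. \tag{10}$$

The rest of the proof is deterministic and takes place on this event, with $N$ large. Integrating (10) along the segment from $0$ to $\delta\in\mathcal B$ gives

$$c_0\Gamma(\delta)\le Q(\beta^0+\delta)-Q(\beta^0)+\sum_k\lambda_k|\delta_k|. \tag{11}$$

*Step 1: A criterion for both estimators.* Suppose that every $\delta\in\mathcal B$ on the segment from $0$ to $b-\beta^0$ satisfies

$$\Gamma(\delta)\le A\left(r\sqrt s\,\|\delta\|_2+sr^2\right) \tag{12}$$

for a constant $A$. I claim that $\Gamma(b-\beta^0)\le Csr^2$.

If $\|\delta\|_2\le\sqrt s\,r$, then (12) gives $\Gamma(\delta)\le2Asr^2$. Otherwise $\Gamma(\delta)\le2Ar\sqrt s\|\delta\|_2$, and so $\|\delta\|_1\le2A\sqrt s\|\delta\|_2$. Assumption 4(a) then gives $\kappa_{2A}\|\delta\|_2^2\le\Gamma(\delta)$, whence $\Gamma(\delta)\le4A^2sr^2/\kappa_{2A}$. Because $sr^2=o(r\sqrt{sr})$, the segment cannot reach the boundary of $\mathcal B$. It therefore lies entirely in $\mathcal B$, which proves the claim.

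*Step 2: The lasso.* A minimizer of (2) exists because $Q$ is continuous and bounded below and $\lambda_k\ge c_0r>0$. By convexity, the objective (2) on the segment from $\beta^0$ to $\hat\beta$ never exceeds its value at $\beta^0$. For the corresponding $\delta\in\mathcal B$, (11) gives

$$c_0\Gamma(\delta)\le\sum_k\lambda_k\left(|\delta_k|+|\beta^0_k|-|\beta^0_k+\delta_k|\right)\le2\sum_{k\in J}\lambda_k|\delta_k|+2\sum_{k\notin J}\lambda_k|\beta^0_k|.$$

By Assumption 3 this implies (12). Thus $\hat\delta=\hat\beta-\beta^0$ lies in $\mathcal B$ and $\Gamma(\hat\delta)\le Csr^2$.

*Step 3: The number of selected variables.* For $k\in\hat J$, the first-order condition gives $|\nabla_kQ(\hat\beta)|=\lambda_k$, so (10) implies $|(H\hat\delta)_k|\ge c_0r$. Take $M=\min(|\hat J|,\bar s)$ elements of $\hat J$. Let $v_k$ be the sign of $(H\hat\delta)_k$ for these elements and zero otherwise. By the Cauchy–Schwarz inequality and Assumption 4(b),

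$$c_0rM\le v'H\hat\delta\le\sqrt{KM}\,\sqrt{Csr^2}.$$

Hence $M\le Cs$. Since $\bar s/s\to\infty$, it follows that $|\hat J|\le Cs$.

*Step 4: The post-lasso.* Let $b$ be any vector supported in $\hat J$ with $Q(b)\le Q(\hat\beta)$. By the optimality of $\hat\beta$ and Step 2,

$$Q(b)-Q(\beta^0)\le\sum_k\lambda_k|\hat\delta_k|\le Csr^2.$$

By convexity, the bound $Csr^2$ holds along the whole segment from $\beta^0$ to $b$. For the corresponding $\delta\in\mathcal B$, (11) gives $c_0\Gamma(\delta)\le Csr^2+Cr\|\delta\|_1$. Moreover,

$$\|\delta\|_1\le|\hat J\cup J|^{1/2}\|\delta\|_2+Ksr.$$

By Step 3, (12) holds again, and so $\Gamma(b-\beta^0)\le Csr^2$. The set of such $b$ is therefore compact, and it contains $\hat\beta$. Hence a post-lasso estimate exists, and every such estimate obeys this bound.

For either estimator, the error $\delta$ now satisfies $\|\delta\|_1\le Csr$ and $\delta'H\delta\le Csr^2$. The $L_2$ bound follows because either $\|\delta\|_2\le\|\delta\|_1/\sqrt s$ or Assumption 4(a) applies with $a=1$. ∎

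### 3.4 Discussion and caveats

The theorem concerns estimation error. It does not say that the correct provisions are selected or that post-lasso confidence intervals are valid. A bias of order $1/N$ is harmless for the rate but still matters for inference.

The assumptions also have content. The proof does not cover a growing number of periods or clusters of growing size. Assumption 4(a) requires perfectly collinear provisions to be merged. Assumption 4(b) asks for a single bound up to order $\bar s$, whereas Condition SE of Belloni, Chernozhukov, Hansen, and Kozbur (2016) lets its eigenvalue bounds depend on the multiple of $s$ considered. On the other hand, their restriction $\log^3p=o(n)$ is not needed here.

Finally, Appendix B justifies weights that are updated a fixed number of times from a consistent starting value. It does not analyze iterations from an arbitrary starting value.

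## 4 Conclusions

Under Assumptions 1–5, the three-way PPML post-lasso converges at the near-oracle rate, and showing this does not require knowing the form of the incidental parameter bias. Identity (9) isolates the part of the score that the fixed effects and the nonlinearity add. The optimality of the fixed effects bounds that part through (8), and the slack in the plug-in penalty absorbs it.

## Appendix A: Routine Bounds

### A maximal inequality

Let $X_{ga}$, for $a$ in a finite set $\mathcal A$, have mean zero and finite variance and be independent across $g$. Put $W_a=\frac13\sum_g(X_{ga}^2+2\mathrm EX_{ga}^2)$. For any non-random $\ell>0$ and $\nu_a>0$, with probability at least $1-2|\mathcal A|e^{-\ell}$,

$$\Big|\sum_gX_{ga}\Big|\le\sqrt{2\ell\nu_a}\;\frac{1+W_a/\nu_a}{2}\qquad\text{for all }a\in\mathcal A. \tag{13}$$

The proof is that of Delyon (2009). The function $\log(1+z+z^2/3)-z+z^2/6$ vanishes at zero and has derivative $z^3/(9+9z+3z^2)$, so it is non-negative. Thus $e^{z-z^2/6}\le1+z+z^2/3$. Setting $z=\tau X_{ga}$, taking expectations, and multiplying over $g$ gives

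$$\mathrm E\exp\Big(\tau\sum_gX_{ga}-\tau^2W_a/2\Big)\le1.$$

Markov's inequality with $\tau=\pm\sqrt{2\ell/\nu_a}$ and a union bound give (13).

### Proof of Lemma 2

(a) Let $f=x_k-\tilde x_k$. This is a projection of a bounded array with weights in $[1/K,K]$, so $\sum f^2\le CN^2$. For large $N$ the event in Lemma 1 is non-empty. Since $\min(w,1)\le1$, (4) gives a representation of $f$ with $\alpha_{i1}=\gamma_{j1}=0$ and $\|\theta\|_2^2\le CN$.

Fix an exporter $i$. By the normal equations, $\alpha_{it}+\eta_{ij}$ is the fitted value in the $\mu$-weighted regression of $x_{ijt,k}-\gamma_{jt}$ on period and importer dummies, using only that exporter's observations. Summing over those observations,

$$\sum_{j,t}(\alpha_{it}+\eta_{ij})^2\le C\sum_{j,t}(x_{ijt,k}-\gamma_{jt})^2\le CN.$$

Now $\alpha_{it}=(\alpha_{it}+\eta_{ij})-(\alpha_{i1}+\eta_{ij})$ for each of at least $N/K$ partners $j$, so $|\alpha_{it}|\le C$. By symmetry, $|\gamma_{jt}|\le C$. Finally, $\eta_{ij}$ is a weighted average of $x_{ijt,k}-\alpha_{it}-\gamma_{jt}$ over $t$, so it too is bounded.

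For the remaining parts, let $U_{ijt}=1+Y_{ij}$. The arrays $\varepsilon$, $w$, $w-\mu$, and $y-\mu$ are all bounded in absolute value by $CU$. Also,

$$\sum U^4=O_P(n),\qquad \|R(U^2)\|_\infty=O_P(N). \tag{14}$$

The first bound is Markov's inequality. For the second, each of the $O(N)$ entries of $R(U^2)$ has mean and variance $O(N)$, so the centered vector has Euclidean norm $O_P(N)$. Below I use repeatedly that the square of a sum over one cluster is at most $KT$ times the sum of the squares.

(b) Each entry of $R\varepsilon$ has mean zero and variance $O(N)$, which gives the second bound. Apply (13) to these entries with $\nu_a=N$ and $\ell=2\log N$. By (14), $\max_aW_a=O_P(N)$, so $\|R\varepsilon\|_\infty=O_P(\sqrt{N\log N})$. The same argument applies to $y-\mu$.

(c) The first bound follows from (a) and (14). For the second, take a $\frac12$-net of the unit sphere of vectors $\theta$. By the usual volume comparison it can be chosen with at most $5^{2NT}$ points, and $\|V\|_2\le2\max_\theta\theta'V$ for every vector $V$, the maximum being over the net. Since $R(\mu\tilde x_k)=0$,

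$$\theta'R(w\tilde x_k)=\sum(w-\mu)\,\tilde x_k\,(\alpha_{it}+\gamma_{jt}).$$

This is a sum of independent, mean-zero cluster terms. With $a=(k,\theta)$, it has $W_a\le C(\|R(U^2)\|_\infty+N)$. Apply (13) with $\nu_a=N$ and $\ell=L+2NT\log5$. The exceptional probability is at most $\zeta$, and the resulting bound is $O_P(\sqrt{N(N+L)})$.

(d) Apply (13), with $\nu_a=n$ and $\ell=2L$, to the cluster sums of $(w-\mu)\tilde x_k\tilde x_l$ and to $\xi_{gk}^2-\mathrm E\xi_{gk}^2$. In both cases $|\mathcal A|\le p^2$ and $\max_aW_a\le C\sum U^4=O_P(n)$.

(e) Apply (13) to $\xi_{gk}$ with $\nu_k=n\sigma_k^2$ and $\ell=L$. By (d) and $r\to0$, the ratio $W_k/\nu_k=(\phi_k^2+2\sigma_k^2)/(3\sigma_k^2)$ is $1+o_P(1)$ uniformly in $k$. ∎

### Sparse eigenvalues imply Assumption 4

Suppose that the principal submatrices of $H$ of order at most $\bar s$ have eigenvalues in $[1/K,K]$. Part (b) is immediate. For part (a), follow Bickel, Ritov, and Tsybakov (2009) and split $\delta$ into blocks of $\bar s$ entries in decreasing order of magnitude. The $L_2$ norm of each block after the first is at most $\bar s^{-1/2}$ times the $L_1$ norm of the preceding block. The triangle inequality then gives

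$$\|\delta\|_2\le\sqrt{K\,\delta'H\delta}+(K+1)\|\delta\|_1/\sqrt{\bar s}.$$

If $\|\delta\|_1\le a\sqrt s\|\delta\|_2$, the last term is $o(1)\|\delta\|_2$, which proves part (a).

## Appendix B: Estimating the Penalty Weights

Given a preliminary estimate $\check\beta$, let $m$ be the fitted means when the fixed effects are optimized at $\check\beta$. Let $\hat x_k$ be the residual from the $m$-weighted regression of $x_k$ on the fixed effects. Pairs with $Y_{ij}=0$ contribute nothing and are omitted. The clustered weights are

$$\hat\phi_k^2=\frac1n\sum_g\Big(\sum_{(i,j)\in g}\sum_t\hat x_{ijt,k}(y_{ijt}-m_{ijt})\Big)^2. \tag{15}$$

**Proposition 1.** *Let Assumptions 1–4 hold. If $\|\check\beta-\beta^0\|_1=o_P(1)$, then the weights (15) satisfy Assumption 5. One such $\check\beta$ is the lasso with $\lambda_k=r'$ for all $k$, where $r'/r\to\infty$ and $sr'\to0$.*

By Theorem 1, the resulting lasso or post-lasso estimate can in turn serve as $\check\beta$, and this can be repeated any fixed number of times.

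*Proof.* For the second claim, note that $\|S\|_\infty=O_P(r)$. Hence (10) holds wpa1 with $c_0=\frac12$ when $r'$ replaces $r$, including in $\Gamma$ and $\mathcal B$. Steps 1 and 2 then give an $L_1$ error of at most $Csr'\to0$.

For the first claim, write $m=we^u$ as in Lemma 3, with $\delta=\check\beta-\beta^0$. Here $q=o_P(n)$, so (8) and (4) give $D(u)=o_P(n)$ and $\sum_ah(\theta_a)=o_P(N)$. The first-order conditions for the fixed effects are $\sum_tm_{ijt}=Y_{ij}$ and $Rm=Ry$.

*The fitted means.* Only $o_P(N)$ importers have $\max_t|\gamma_{jt}|>1$. By (14) and the Cauchy–Schwarz inequality, they contribute $o_P(N)$ to $\sum_jY_{ij}$, uniformly in $i$. For the other importers, $m_{ijt}\le Ce^{\alpha_{it}-\alpha_{it'}}m_{ijt'}\le Ce^{\alpha_{it}-\alpha_{it'}}Y_{ij}$. Using $\|R(y-\mu)\|_\infty=o_P(N)$, we obtain

$$N/K^2-o_P(N)\le\sum_jy_{ijt}=\sum_jm_{ijt}\le O_P(N)\,e^{\alpha_{it}-\alpha_{it'}}+o_P(N)$$

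uniformly in $i,t,t'$. As $\alpha_{i1}=0$, this gives $\max|\alpha_{it}|=O_P(1)$, and symmetrically $\max|\gamma_{jt}|=O_P(1)$.

The range of $u$ within pairs is thus uniformly $O_P(1)$. Since $m$ and $w$ have equal pair totals, the minimum and maximum of $u$ in each pair bracket zero, so $\max|u|=O_P(1)$. Therefore

$$\max\frac wm=O_P(1),\qquad \Delta:=\sum\frac{(m-w)^2}{m}\le O_P(1)D(u)=o_P(n).$$

*The residuals.* We have $\hat x_k=\tilde x_k-f_k$, where $f_k$ is the $m$-weighted projection of $\tilde x_k$ on $\mathcal F$. Put $B_k=\sum mf_k^2$. By (4) with $\rho(z)=z^2$, the coefficients $\theta_k=(\alpha^k,\gamma^k)$ of $f_k$ can be chosen so that $N\|\theta_k\|_2^2\le O_P(1)B_k$. By Lemma 2(a,c),

$$B_k=\sum m\tilde x_kf_k=\sum(m-w)\tilde x_kf_k+\theta_k'R(w\tilde x_k)\le\left(C\sqrt\Delta+O_P(\sqrt{N+L})\right)\sqrt{B_k}.$$

Since $L=o(n)$, this gives $\max_kB_k=o_P(n)$ and $\max_k\|\theta_k\|_2^2=o_P(N)$.

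*The weights.* Within each pair,

$$\sum_t\hat x_k(y-m)-\sum_t\tilde x_k(y-\mu)=\sum_t\tilde x_k(w-m)-\sum_t(\alpha^k_{it}+\gamma^k_{jt})(y-m).$$

The triangle inequality for the vectors of cluster sums now yields

$$n(\hat\phi_k-\phi_k)^2\le C\sum(m-w)^2+C\|R(U^2)\|_\infty\|\theta_k\|_2^2.$$

The first sum is at most $(\Delta\sum U^3)^{1/2}$, so by (14) the right side is $o_P(n)$ uniformly in $k$. By Lemma 2(d), the $\phi_k$ are bounded away from zero wpa1. Hence $\max_k|\hat\phi_k/\phi_k-1|=o_P(1)$. ∎
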